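# Deletions Are Almost Free: Private Synthetic Data with Relative Error on Fully Dynamic Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a differentially private algorithm that maintains a synthetic dataset under arbitrary insertions and deletions. At every time, it answers every linear query in a family $Q$ up to a factor $1\pm\gamma$ and an additive error polylogarithmic in $|Q|$, the universe size, and the stream length. Earlier algorithms with this guarantee do not handle deletions, and those that handle deletions have polynomial additive error. For quadratic queries in $d$ dimensions, our algorithm has additive error $\tilde O(d)$ and runs in time polynomial in the universe size. In particular, it maintains all cuts of an $n$-vertex graph in polynomial time with near-optimal additive error $\tilde O(n)$, in place of $\tilde O(n^{3/2})$. Technically, we charge each record only for the tests that touch it, and move heavily charged records to a copy of the algorithm that sees fewer updates.

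## 1 Introduction

We give a differentially private algorithm that maintains accurate synthetic data for a dataset that changes arbitrarily over time. Accuracy is measured by linear queries. If $x\in\mathbb N^{\mathcal X}$ is the histogram of the data over a universe $\mathcal X$ of size $N$, a query $q:\mathcal X\to[0,1]$ has the answer
$$q(x)=\sum_{a\in\mathcal X}q(a)\,x_a .$$
The training loss of a hypothesis is such a query, and so is the size of a cut in a graph.

On a fixed dataset of $m$ records, private multiplicative weights answers a large family $Q$ with additive error $\tilde O(\sqrt m)$ (Hardt and Rothblum, 2010). The square root is unavoidable (Dinur and Nissim, 2003). An error of this size erases small answers, such as the loss of a good classifier or the size of a sparse cut.

A little relative error removes the obstacle. Ghazi et al. (2025) answer every $q\in Q$ with error $\gamma\,q(x)$ plus a polylogarithmic term. For the exponentially large family of cuts, Eliáš et al. (2020) asked for a polynomial-time algorithm with relative error $\gamma$ and additive error $\tilde O(n)$. After progress by Aamand et al. (2025) and Fan et al. (2026), Eliáš et al. (2026) found one; see also Liu and Meng (2026).

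Real datasets change: users join, links disappear, and people ask for their data to be removed. Under *continual release* (Dwork et al., 2010; Chan et al., 2011), the algorithm publishes an output after each of $T$ updates, and the whole sequence must be private. The results above extend to insertions by the binary tree technique, because a sum of relative approximations is a relative approximation. A difference is not. If we insert a complete graph and then delete every edge across a bisection, subtracting two approximations can leave an error of order $\gamma n^2$ on an empty cut.

Every known approach to deletions pays a polynomial price. One private counter per query gives error $\tilde O(\sqrt{|Q|})$, and one per universe element gives $\tilde O(\sqrt N)$. Periodic recomputation gives additive error $\tilde O(T^{1/3})$. The reduction of Qiu and Yi (2025) makes a static mechanism fully dynamic with polylogarithmic loss, but its guarantee is additive and so inherits the $\sqrt m$ barrier. For cuts on long streams, the best worst-case bound from these methods is $\tilde O(n^{3/2})$. Aamand, Chen, and Silwal (2026) showed that multiplicative error bypasses additive lower bounds under deletions for two specific statistics. To our knowledge, it was open whether it can do so for general linear queries, or for cuts.

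In this work, we show that it can. Up to logarithmic factors, fully dynamic release with relative error has the same worst-case error as a single static release.

### 1.1 Our Results

A *stream* consists of $T$ updates. Each one inserts an element of $\mathcal X$, deletes an element, or is empty. We write $x_t$ for the histogram after $t$ updates, with $x_0=0$. We require $x_t\ge0$, so only elements that are present can be deleted. Two streams are *neighbors* if one is obtained from the other by making a single update empty.

**Definition 1** (Dwork et al., 2006, 2010). An online algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if, for all neighboring streams $S,S'$ and all sets $O$ of output sequences,
$$\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta .$$

**Definition 2.** Outputs $y_1,\dots,y_T\in\mathbb R_{\ge0}^{\mathcal X}$ are *$(\gamma,\alpha)$-accurate* for $Q$ if
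$$|q(y_t)-q(x_t)|\le\gamma\,q(x_t)+\alpha\qquad\text{for all }t\in[T],\ q\in Q .$$

Besides finite families, we treat one infinite family that can be searched efficiently.

**Definition 3** (Quadratic queries). Let $(\phi_a)_{a\in\mathcal X}$ be public feature vectors that span $\mathbb R^d$. Define
$$q_Z(a)=\phi_a^\top Z\phi_a,\qquad \mathcal K=\{Z\succeq0:\ q_Z(a)\le1\text{ for all }a\in\mathcal X\}.$$
The *quadratic family* is $\{q_Z:Z\in\mathcal K\}$.

**Theorem 4** (Main Theorem). *Fix $\varepsilon,\gamma\in(0,1]$, $\delta,\beta\in(0,1/2]$, and $N,T\ge2$. Let $Q$ be either a finite family, with $H=\log(2|Q|)$, or the quadratic family, with $H=d\log(3NT)+1$. There is an online algorithm with the following properties.*

1. *It is $(\varepsilon,\delta)$-differentially private.*
2. *On every stream, with probability at least $1-\beta$, its outputs are $(\gamma,\alpha)$-accurate for $Q$, where*
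$$\alpha=O\!\left(\frac{(H+\Gamma)\,\Gamma^2\sqrt{\Gamma+\log N}}{\varepsilon\gamma}\right),\qquad \Gamma=\log\frac{T\log(2N)}{\beta\gamma\varepsilon\delta}.$$
3. *Its running time is polynomial in $N$, $T$, $1/\gamma$, $1/\beta$, and $\log(1/\varepsilon\delta)$, and in $|Q|$ (finite case) or the bit length of the features (quadratic case).*

The theorem places no limit on how long a record stays in the dataset or how often an element comes and goes. We record three consequences.

**Corollary 5** (Cuts). *There is a polynomial-time $(\varepsilon,\delta)$-private algorithm that, given a stream of edge insertions and deletions on $n$ vertices, outputs nonnegatively weighted graphs $\hat G_t$ such that, with probability at least $1-\beta$, for all $t$ and all vertex sets $U$,*
$$|\mathrm{cut}_{\hat G_t}(U)-\mathrm{cut}_{G_t}(U)|\le\gamma\,\mathrm{cut}_{G_t}(U)+\tilde O\big(n/\varepsilon\gamma\big).$$

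*Proof.* Let $\mathcal X$ be the set of vertex pairs and let $\phi_{\{i,j\}}=e_i-e_j$. These vectors span $\mathbf 1^\perp$, which has dimension $n-1$. If $v$ is the projection of $\mathbf 1_U$ onto that space, then $q_{vv^\top}$ is the indicator of crossing $U$. ∎

**Corollary 6** (Learning under insertions and deletions). *Let $\mathcal X$ be a finite set of labeled examples, and let $\mathrm{loss}_t$ denote the total loss on $x_t$. Each of the following is achieved by an $(\varepsilon,\delta)$-private algorithm, for all $t$ at once, with probability at least $1-\beta$.*

1. *For a finite class $\mathcal F$ and a loss in $[0,1]$, it outputs $f_t\in\mathcal F$ with*
$$\mathrm{loss}_t(f_t)\le(1+\gamma)\min_{f\in\mathcal F}\mathrm{loss}_t(f)+\tilde O\big(\log|\mathcal F|/\varepsilon\gamma\big).$$
2. *For least squares on $\mathcal X\subset\mathbb R^d\times\mathbb R$, it outputs in polynomial time a synthetic dataset on which the loss of every $w\in\mathbb R^d$ is*
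$$(1\pm\gamma)\,\mathrm{loss}_t(w)\pm\tilde O\big(d/\varepsilon\gamma\big)\max_{(z,b)\in\mathcal X}(b-w^\top z)^2 .$$

In the second setting, continually perturbing the sufficient statistics gives a factor $d^{3/2}$ in place of $d$.

**Corollary 7** (Error that scales with the answer). *There is an $(\varepsilon,\delta)$-private algorithm whose outputs satisfy, with probability at least $1-\beta$, for all $t$ and $q\in Q$,*
$$|q(y_t)-q(x_t)|=O\Big(\sqrt{\alpha_1\,q(x_t)}+\alpha_1\Big),\qquad\alpha_1=\tilde O(H/\varepsilon).$$

So the square root of the dataset size can be replaced by the square root of each query's current answer.

Algorithm 1 states our method, which we call Cascade. For $\gamma\le1/2$ its parameters are
$$\mu=\frac\beta N,\qquad L=\log\frac T\mu,\qquad \eta=\frac\gamma4,\qquad B=\frac{2L}{\eta^2},\qquad J=\Big\lceil\log_2\frac T\beta\Big\rceil,\qquad R=\Big\lceil\frac{2JLT}{\eta\beta}\Big\rceil,$$
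$$\ell=\log\frac1\delta,\qquad\rho=\frac{\varepsilon}{38\sqrt{\ell\,\big(J(B+1)+\ell\big)}},\qquad\theta=\log\frac{T}{\rho\beta}.$$
Note that $\eta,\rho\le1/8$ and $L\ge2$. Cascade calls a *sampler*, defined in Section 2. The sampler supplies a weight $W(\omega)$, a sign $\sigma_\omega$, and a random test $u\in\mathbb R_{\ge0}^{\mathcal X}$ for each label $\omega$ in a finite set $\Omega$.

> **Algorithm 1: Cascade**
>
> Each record in the dataset is a *token* with a value in $\mathcal X$, a level in $[J+1]$, and a charge. Its *position* is the pair (level, charge), ordered lexicographically. Let $x^j$ be the current histogram of the tokens at level $j$. Initially $y^j_a=\mu$ for all $j\in[J]$ and $a\in\mathcal X$.
>
> At each time $t=1,\dots,T$:
>
> 1. If the update inserts $a$, create a token with value $a$ at position $(1,0)$. If it deletes $a$, remove a token with value $a$ of least position.
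> 2. For $j=1,\dots,J$, repeat the following *round* until it stops.
>    - Run the sampler on $(x^j,y^j)$. Draw $\omega\in\Omega\cup\{\mathrm{stop}\}$ with probability proportional to $W(\omega)$, where $W(\mathrm{stop})=1$.
>    - If $\omega\ne\mathrm{stop}$, the round *fires*. Draw the test $u$ for $\omega$ and do the following.
>      - Replace each $y^j_a$ by $y^j_a\exp(\sigma_\omega\eta u_a)$, clipped to $[\mu,T]$.
>      - For each $a$, add $\min\{u_a,1\}$ to the charge of every level-$j$ token with value $a$.
>      - *Promote* every level-$j$ token with charge at least $B$ to position $(j+1,0)$.
> 3. Output $y_t=\sum_{j=1}^Jy^j$.
>
> If the total number of firings reaches $R$, *abort* and output $0$ from then on.

Section 2 constructs the two samplers. Section 3 studies how tokens move; its main results are Claim 12, which compares neighboring streams, and Claim 14, which bounds promotions. The three parts of Theorem 4 follow from Lemmas 16, 17, and 18 in Sections 4, 5, and 6. Appendix A discusses more related work, and Appendix B proves Corollaries 6 and 7.

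### 1.2 Optimality

A static dataset is a special case of a stream, so static lower bounds apply. Take $\varepsilon$ constant and $\delta$ a small inverse polynomial. A $(\gamma,\alpha)$-accurate algorithm has additive error at most $2\gamma m$ on datasets of size $m\ge\alpha/\gamma$.

Bun, Ullman, and Vadhan (2014) construct families for which this additive error requires $m=\tilde\Omega(\log|Q|\sqrt{\log N}/\gamma^2)$. In the parameter range of their theorem, it follows that
$$\alpha=\tilde\Omega\big(\log|Q|\sqrt{\log N}/\gamma\big),$$
which matches Theorem 4 in each of $\log|Q|$, $\log N$, and $\gamma$. For cuts, additive error $\Omega(n)$ is needed even with constant relative error (Dalirrooyfard et al., 2023; see Aamand et al., 2025).

We have not optimized the power of $\Gamma$. Our results do not cover pure differential privacy, or privacy for an unbounded number of updates by one user.

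### 1.3 Techniques

**Overview of Cascade.** Each level runs multiplicative weights and finds violated queries with the exponential mechanism, as in Hardt, Ligett, and McSherry (2012). The floor $\mu$ lets it track a moving target (Herbster and Warmuth, 2001). On a long stream the number of corrections is polynomial in $T$, so we cannot afford to charge every record for every correction.

We therefore charge a record only for the tests that touch it. Relative error makes this affordable: a test that touches many records also makes proportionally large progress. The total charge at a level is then $\tilde O(1/\gamma^2)$ per record that ever *arrives* there. A long-lived record can still exhaust its budget because others come and go around it. When it does, we promote it. In expectation, each level receives about half as many records as the one before, so logarithmically many levels suffice.

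**Proof techniques.** Per-record privacy accounting goes back to Gupta et al. (2010). It was developed by Kaplan, Mansour, and Stemmer (2021), Feldman and Zrnic (2021), and Cohen and Lyu (2023). Using it here raises two difficulties.

First, deletions are anonymous. One changed update can alter which token is removed by every later deletion of that value. If the difference between two runs kept passing to fresh tokens, it would keep receiving a fresh budget. Deleting a token of least position prevents this: the difference can only move to a token that has already spent more.

Second, the algorithm decides $JT$ times that no correction is needed, and each decision depends on all records at a level. We make stopping one more outcome of the same draw. A record's privacy cost in a round is then proportional to its *expected* charge, and a supermartingale converts expected charges into realized ones.

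**Quadratic queries.** Following Eliáš et al. (2020, 2026) and Fan et al. (2026), we solve a semidefinite program with a log-determinant regularizer and publish one Gaussian sample whose covariance is the solution. The covariance stays hidden, and the cost to a record is governed by its leverage. The same principle underlies the estimators of Brown et al. (2023, 2024), which filter out high-leverage records before sampling. Our charges act as such a filter for leverage accumulated over time. We use the optimal value of the same program to decide whether to fire, so that decision is also paid for in proportion to leverage.

### 1.4 Notation

We write $[k]=\{1,\dots,k\}$, $e_a$ for a standard basis vector, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural unless marked. The notation $\tilde O$ hides factors polylogarithmic in $N$, $T$, and $1/(\beta\gamma\varepsilon\delta)$. In informal comparisons it also hides the dependence on $\varepsilon$, $\gamma$, and, for general finite families, $\log|Q|$.

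Given $(x,y)$, the *violation* of a sign $\sigma\in\{\pm1\}$ and a query $q$ is
$$V(\sigma,q)=\sigma\big(q(x)-q(y)\big)-\gamma\,q(y).$$
For a test $u$ we write $\bar u_a=\min\{u_a,1\}$. In a round that stops, we set $u=0$.

## 2 Analysis of the Samplers

In this section we isolate the properties Cascade needs from a sampler and verify them for both families.

A sampler consists of a finite label set $\Omega$, signs $\sigma_\omega$, and a map from a label and a *mark* $g$ to a test $u\in\mathbb R^{\mathcal X}_{\ge0}$. None of these depends on the data. Given a histogram $x$ with $\|x\|_1\le T$ and a vector $y\in[\mu,T]^{\mathcal X}$, the sampler assigns each label a weight $W(\omega)>0$ and a distribution $G_\omega$ over marks. We write
$$q_\omega(a)=\mathbb E_{g\sim G_\omega}[u_a],\qquad V_\omega=V(\sigma_\omega,q_\omega).$$

**Definition 8** (Good sampler). A sampler is *$H$-good for $Q$* if the following hold for all such $x$ and $y$.

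1. *Moments.* For all $\omega$, $a$, and $|z|\le1/8$, writing $q=q_\omega(a)$,
$$q\le1,\qquad \mathbb E\,e^{zu_a}\le1+zq+2z^2q,\qquad\mathbb E\,\bar u_a\ge q/2 .$$
2. *Soundness.* $\sum_{\omega\in\Omega}W(\omega)\,e^{-\rho V_\omega}\le e^{-\theta}$.
3. *Completeness.* $\sum_{\omega\in\Omega}W(\omega)\ge\exp\big(\rho V(\sigma,q)-\theta-H\big)$ for all signs $\sigma$ and all $q\in Q$.
4. *Locality.* Let $x'=x\pm e_a$ be another such histogram, and let $W',G'$ correspond to $(x',y)$. For all $\omega$ and all real $k\in[1,1/(8\rho)]$, the laws $G_\omega$ and $G'_\omega$ are mutually absolutely continuous, and
$$\Big|\log\frac{W'(\omega)}{W(\omega)}\Big|\le2\rho\,q_\omega(a),\qquad\mathbb E_{G_\omega}\Big(\frac{dG_\omega}{dG'_\omega}\Big)^{k}\le\exp\big(8k^2\rho^2q_\omega(a)^2\big).$$

### 2.1 Finite Families

Let $\Omega=\{\pm1\}\times Q$. The label $(\sigma,q)$ has sign $\sigma$, a constant mark, the test $u=q$, and the weight
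$$W(\sigma,q)=\frac{1}{2|Q|}\exp\big(\rho V(\sigma,q)-\theta\big).$$

**Claim 9.** *This sampler is $\log(2|Q|)$-good for $Q$.*

*Proof.* The moment conditions follow from $\bar u=u$ and from $e^z\le1+z+z^2$ on $[-1,1]$. Soundness holds with equality. For completeness, keep a single term of the sum. Replacing $x$ by $x\pm e_a$ changes $V(\sigma,q)$ by $q(a)$ in absolute value and does not affect the mark, which gives locality. ∎

### 2.2 The Quadratic Family

Because the features span $\mathbb R^d$, the set $\mathcal K$ is compact. It is also convex and contains positive definite matrices. Let $Z_0$ maximize $\log\det Z$ over $\mathcal K$. For $\sigma\in\{\pm1\}$, define
$$f_\sigma(Z)=\rho\,V(\sigma,q_Z)+\log\det Z-\log\det Z_0 .$$
The first term is linear in $Z$. Hence $f_\sigma$ has a unique maximizer $Z_\sigma$ over $\mathcal K$, and $Z_\sigma\succ0$.

Let $\Omega=\{\pm1\}$. The label $\sigma$ has sign $\sigma$, and its weight, mark, and test are
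$$W(\sigma)=\tfrac12\exp\big(f_\sigma(Z_\sigma)-\theta\big),\qquad g\sim\mathcal N(0,Z_\sigma),\qquad u_a=(\phi_a^\top g)^2 .$$
The mean test is $q_{Z_\sigma}$. We first show that one record moves the solution by an amount proportional to its own leverage $q_{Z_\sigma}(a)$.

**Claim 10** (The Solution Is Stable). *Fix $\sigma$ and $y$. Let $Z$ and $Z'$ be the maximizers for $x$ and $x'=x\pm e_a$. Let $q=q_Z(a)$ and $D=Z^{-1/2}Z'Z^{-1/2}-I$. Then $\|D\|_F\le2\rho q$, and the two optimal values differ by at most $2\rho q$.*

*Proof.* Write the first objective as $f(M)=\langle C,M\rangle+\log\det M+\text{const}$. The second is $f'(M)=f(M)+s\rho\,q_M(a)$ for some $s\in\{\pm1\}$. The first-order optimality conditions give
$$\langle C+Z^{-1},\,Z'-Z\rangle\le0,\qquad\langle C+s\rho\,\phi_a\phi_a^\top+Z'^{-1},\,Z-Z'\rangle\le0 .$$
Let $q'=q_{Z'}(a)$. Adding the two inequalities,
$$\langle Z^{-1}-Z'^{-1},\,Z'-Z\rangle\le\rho\,|q'-q| .$$

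Let $\lambda_i>-1$ be the eigenvalues of $D$. The left side equals $\sum_i\lambda_i^2/(1+\lambda_i)$, which is at least $\|D\|_F^2/(1+\|D\|_F)$. On the right,
$$|q'-q|=|\phi_a^\top Z^{1/2}DZ^{1/2}\phi_a|\le q\,\|D\|_F .$$
Therefore $\|D\|_F/(1+\|D\|_F)\le\rho q\le1/8$. This gives $\|D\|_F\le2\rho q$ and $q'\le2q$.

Finally, $f'(Z')\ge f'(Z)=f(Z)+s\rho q$ and $f(Z)\ge f(Z')=f'(Z')-s\rho q'$. So the optimal values differ by at most $\rho\max\{q,q'\}\le2\rho q$. ∎

**Claim 11.** *This sampler is $(d\log(3NT)+1)$-good for the quadratic family.*

*Proof.* **Moments.** The variable $u_a$ is distributed as $q\xi^2$, where $\xi\sim\mathcal N(0,1)$ and $q\le1$. For $|z|\le1/8$,
$$\mathbb E\,e^{zu_a}=(1-2zq)^{-1/2}\le1+zq+2z^2q^2 .$$
Also, $\mathbb E\,\bar u_a\ge q\,\mathbb E\min\{\xi^2,1\}=q\big(1-\sqrt{2/(\pi e)}\big)\ge q/2$.

**Soundness.** Since $\log\det Z_\sigma\le\log\det Z_0$, we have $W(\sigma)\le\frac12e^{\rho V_\sigma-\theta}$ for both labels.

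**Completeness.** Let $M=3NT$. Every query has $|V(\sigma,q)|\le\|x\|_1+2\|y\|_1\le M$. Given $Z\in\mathcal K$, set $\tilde Z=(1-1/M)Z+Z_0/M\in\mathcal K$. Then $V(\sigma,q_{\tilde Z})\ge V(\sigma,q_Z)-2$. Moreover $\tilde Z\succeq Z_0/M$, so $\log\det\tilde Z\ge\log\det Z_0-d\log M$. Hence
$$\log W(\sigma)\ge\rho V(\sigma,q_Z)-\theta-d\log M-2\rho-\log2,$$
and $2\rho+\log2<1$.

**Locality.** Claim 10 bounds the change in the weights. For the marks, a linear change of variables turns $G_\sigma$ and $G'_\sigma$ into $\mathcal N(0,I)$ and $\mathcal N(0,I+D)$. The eigenvalues of $D$ satisfy $(k+1)|\lambda_i|\le4k\rho\le1/2$. Evaluating the Gaussian integral gives
$$\log\mathbb E_{G_\sigma}\Big(\frac{dG_\sigma}{dG'_\sigma}\Big)^k=\frac12\sum_i\Big[(k+1)\log(1+\lambda_i)-\log\big(1+(k+1)\lambda_i\big)\Big].$$
For $|z|\le1/2$ we have $z-z^2\le\log(1+z)\le z$. So the right side is at most $\frac12(k+1)^2\|D\|_F^2\le8k^2\rho^2q^2$. ∎

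From here on, we assume only that Cascade uses an $H$-good sampler.

## 3 Analysis of the Levels

In this section we prove two facts about how tokens move. The first drives the privacy analysis and the second drives the utility analysis.

A *transcript* is the sequence of labels and marks drawn by Cascade, including the stops. Each level stops at most $T$ times, so a transcript has at most $R+JT\le2R$ rounds. It determines the time and level of each round, all vectors $y^j$, and all outputs. Together with the stream, it also determines the multiset of tokens.

### 3.1 Neighboring Streams

**Claim 12** (One Extra Token). *Fix a transcript and two neighboring streams that differ in an update to $a$. Before that update, the two runs have the same tokens. After it, one run has the tokens of the other plus one extra token with value $a$.*

*Call a round* exposed *if, when it begins, the extra token is at that round's level. The sum of $\bar u_a$ over exposed rounds is at most $J(B+1)$.*

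*Proof.* The differing update creates the extra token. Either one run inserts it, or the other run deletes it. We show that the invariant persists and that the position of the extra token never decreases.

Later insertions, and deletions of values other than $a$, act identically on the two runs. In a round, each token moves according to its own value and position and the shared test. So the common tokens move identically, and the extra token is charged and promoted like any other.

Now consider a later deletion of $a$. Both streams are valid, so some common token has value $a$. Let $p$ be the least position of such a token, and let $p^*$ be the position of the extra token.

- If $p^*\ge p$, both runs remove a token at $p$, and the extra token stays at $p^*$.
- If $p^*<p$, the larger run removes the token at $p^*$ and the smaller run removes one at $p$. The extra token is now at $p>p^*$.

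This proves the invariant and the monotonicity.

Fix a level $j\le J$. While the extra token is at level $j$, its charge never decreases. The charge is below $B$ at the start of each exposed round and grows by $\bar u_a\le1$ in that round. Once the extra token leaves the level, it does not return. So level $j$ contributes at most $B+1$ to the sum. ∎

### 3.2 Promotions Are Rare

Fix a level $j$ and write $x,y$ for $x^j,y^j$. We use the potential
$$\Phi(x,y)=\sum_{a\in\mathcal X}\Big(y_a+x_a\log\frac T{y_a}\Big).$$
It is nonnegative and starts at $N\mu=\beta$. Since $y_a\in[\mu,T]$, the arrival of a token raises $\Phi$ by at most $L$. The departure of a token, by deletion or promotion, does not raise it.

**Claim 13** (Progress Pays for Charges). *Suppose a round fires with label $\omega$, and write $q=q_\omega$ and $V=V_\omega$. Let $\Delta\Phi$ be the change in $\Phi$ caused by updating $y$. Taking the expectation over the mark,*
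$$\mathbb E\,\Delta\Phi\le-\eta^2q(x)-\eta\big(V-|V|/8-1/2\big).$$

*Proof.* Let $\sigma=\sigma_\omega$ and $\tilde y_a=y_ae^{\sigma\eta u_a}$. We first bound the effect of clipping $\tilde y_a$ to $[\mu,T]$.

If $x_a\ge1$, the convex function $s\mapsto s-x_a\log s$ is minimized at $x_a\in[\mu,T]$, so clipping does not increase it. If $x_a=0$, clipping increases it by at most
$$(\mu-\tilde y_a)_+\le\mu(1-e^{-\eta u_a})\le\mu\eta u_a .$$
Therefore
$$\Delta\Phi\le\sum_a\Big(y_a(e^{\sigma\eta u_a}-1)-\sigma\eta x_au_a+\mu\eta u_a\Big).$$

Now apply the moment condition, with $\gamma=4\eta$ and $N\mu\le1/2$:
$$\mathbb E\,\Delta\Phi\le-\eta\Big(\sigma\big(q(x)-q(y)\big)-2\eta\,q(y)-\tfrac12\Big)=-\eta\Big(V+2\eta\,q(y)-\tfrac12\Big).$$
For either sign, the definition of $V$ gives $q(x)\le|V|+2q(y)$. So $2\eta\,q(y)\ge\eta\,q(x)-|V|/8$, and the claim follows. ∎

Let $A_j$ be the number of tokens that ever arrive at level $j$, and let $F_j$ be the number of firings at level $j$.

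**Claim 14** (Few Promotions). *On every stream, $\mathbb EA_{J+1}\le2\beta$ and $\sum_{j\le J}\mathbb EF_j\le2JLT/\eta$.*

*Proof.* Condition on the history before a round at level $j$. Let $C=\sum_ax_a\bar u_a$ be the total charge issued in the round. Given a label $\omega\ne\mathrm{stop}$, its expectation is at most $q_\omega(x)$. Define $r(V)=(3/2+|V|/8-V)_+$. Since $\Pr[\omega]=W(\omega)\Pr[\mathrm{stop}]$, Claim 13 gives
$$\mathbb E\big[\Delta\Phi+\eta^2C+\eta\,\mathbb 1\{\text{fire}\}\big]\le\eta\,\Pr[\mathrm{stop}]\sum_{\omega\in\Omega}W(\omega)\,r(V_\omega).\tag{1}$$

We claim that $e^{\rho V}r(V)\le1/\rho$ for every real $V$. Recall that $\rho\le1/8$.

- For $V\ge2$, the left side is zero.
- For $0\le V<2$, it is at most $\frac32e^{1/4}<2$.
- For $V<0$, it is at most $\frac32+\frac9{8e\rho}\le\frac1\rho$.

By soundness, the sum in (1) is therefore at most $e^{-\theta}/\rho=\beta/T$.

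Now sum (1) over the rounds at level $j$. Their number is bounded, and at most $T$ of them stop, so the right sides total at most $\eta\beta$ in expectation. The potential starts at $\beta$, ends nonnegative, and gains at most $LA_j$ from changes to $x$. Hence the terms $\Delta\Phi$ total at least $-\beta-LA_j$. Writing $C_j$ for the total charge issued at level $j$, we obtain
$$\eta^2\,\mathbb EC_j+\eta\,\mathbb EF_j\le L\,\mathbb EA_j+2\beta.\tag{2}$$

Each token promoted from level $j$ received charge at least $B=2L/\eta^2$ there. So $A_{j+1}\le C_j/B$, and (2) gives
$$\mathbb EA_{j+1}\le\tfrac12\,\mathbb EA_j+\beta/L .$$
Since $A_1\le T$ and $L\ge2$, we conclude that $\mathbb EA_{J+1}\le2^{-J}T+\beta\le2\beta$. The same recursion shows $\mathbb EA_j\le T$ for every $j$. Then (2) gives $\mathbb EF_j\le2LT/\eta$. ∎

## 4 Privacy Analysis of Algorithm 1

We prove that the entire transcript is private. The first step bounds the cost of a round by the expected charge of the record in question.

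**Claim 15** (Cost of One Round). *Let $P$ and $P'$ be the laws of one round's label and mark on $(x,y)$ and $(x\pm e_a,y)$. For every $k\in[1,1/(8\rho)]$,*
$$\mathbb E_P\Big(\frac{dP}{dP'}\Big)^k\le\exp\big(42\,k^2\rho^2\,\mathbb E_P\,\bar u_a\big).$$

*Proof.* Let $p$ and $p'$ be the laws of the label. Define three functions of the label,
$$q=q_\omega(a),\qquad h=\log\frac{W'(\omega)}{W(\omega)},\qquad b=8k^2\rho^2q^2,$$
all equal to zero on $\mathrm{stop}$. Then $p/p'=e^{-h}\,\mathbb E_pe^h$. Locality gives $|h|\le2\rho q$ and
$$\mathbb E_P\Big(\frac{dP}{dP'}\Big)^k\le\big(\mathbb E_pe^h\big)^k\;\mathbb E_pe^{-kh+b}.$$

Since $8k\rho\le1$, we have $b\le k\rho q$, so $|-kh+b|\le3k\rho q\le1$. We apply $e^z\le1+z+z^2$ and then $1+z\le e^z$ to each factor:
$$\big(\mathbb E_pe^h\big)^k\le\exp\big(k\,\mathbb E_ph+4k\rho^2\,\mathbb E_pq^2\big),$$
$$\mathbb E_pe^{-kh+b}\le\exp\big(-k\,\mathbb E_ph+17k^2\rho^2\,\mathbb E_pq^2\big).$$
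The linear terms cancel, so the product is at most $\exp(21k^2\rho^2\,\mathbb E_pq^2)$. By the moment condition, $\mathbb E_pq^2\le\mathbb E_pq\le2\,\mathbb E_P\bar u_a$. ∎

**Lemma 16** (Main privacy guarantee). *Algorithm 1 is $(\varepsilon,\delta)$-differentially private.*

*Proof.* Fix an ordered pair of neighboring streams that differ in an update to $a$, and draw the transcript under the first stream. Let $\Lambda_i$ be the likelihood ratio of round $i$ between the two streams, given the earlier rounds. Then $\Lambda=\prod_i\Lambda_i$ is the likelihood ratio of the transcript. Whether round $i$ is exposed is determined by the earlier rounds. Let $s_i$ be that round's $\bar u_a$ if it is exposed, and $0$ otherwise.

Set $\kappa=2\ell/\varepsilon\ge1$ and $c=168\kappa^2\rho^2$. The definition of $\rho$ ensures that
$$\kappa\rho\le\tfrac1{19},\qquad 2c\le1,\qquad cJ(B+1)\le\ell .$$
We claim that, conditioned on the earlier rounds,
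$$\mathbb E\big[\Lambda_i^\kappa e^{-cs_i}\big]\le1.\tag{3}$$

If the round is not exposed, the sampler has the same input in both runs. Then $\Lambda_i=1$ and (3) holds.

If the round is exposed, the two histograms differ by $\pm e_a$. Let $m=\mathbb Es_i$. Claim 15 with $k=2\kappa$ gives $\mathbb E\Lambda_i^{2\kappa}\le e^{cm}$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we also have $\mathbb Ee^{-2cs_i}\le e^{-cm}$. Cauchy–Schwarz now gives (3).

Applying (3) to each of the at most $2R$ rounds yields $\mathbb E[\Lambda^\kappa e^{-c\sum_is_i}]\le1$. By Claim 12, $\sum_is_i\le J(B+1)$ on every transcript, so $\mathbb E\Lambda^\kappa\le e^\ell$. By Markov's inequality,
$$\Pr[\Lambda>e^\varepsilon]\le e^{\ell-\kappa\varepsilon}=\delta .$$
Thus the transcript is $(\varepsilon,\delta)$-private. The outputs are a function of the transcript, so they are private as well. ∎

## 5 Utility Analysis of Algorithm 1

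Claim 14 shows that tokens rarely pass the last level. It remains to check that a level is unlikely to stop while some query is badly violated.

**Lemma 17** (Main accuracy guarantee). *Let $\alpha_0=\big(H+\theta+\log(2R/\beta)\big)/\rho$. On every stream, with probability at least $1-4\beta$, the outputs of Algorithm 1 are $(2\gamma,2J\alpha_0)$-accurate for $Q$.*

*Proof.* We exclude three events.

1. *Some token reaches level $J+1$.* By Claim 14 and Markov's inequality, this has probability at most $2\beta$.
2. *The algorithm aborts.* By the same claim and the choice of $R$, this has probability at most $\beta$.
3. *Some round stops while $V(\sigma,q)>\alpha_0$ for some $\sigma$ and $q\in Q$.* In such a state, completeness gives $\sum_\omega W(\omega)\ge2R/\beta$, so the round stops with probability at most $\beta/(2R)$. There are at most $2R$ rounds, so this event has probability at most $\beta$.

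Suppose none of them occurs, and fix $t$ and $q$. Promotions only go upward, so $x^j$ and $y^j$ do not change between the stop at level $j$ and the output at time $t$. Using both signs,
$$|q(x^j)-q(y^j)|\le\gamma\,q(y^j)+\alpha_0\qquad\text{for every }j\in[J].$$
Since $x_t=\sum_{j\le J}x^j$, summing over levels gives
$$|q(x_t)-q(y_t)|\le\gamma\,q(y_t)+J\alpha_0\le\gamma\,q(x_t)+\gamma\,|q(x_t)-q(y_t)|+J\alpha_0 .$$
Rearranging and using $\gamma\le1/2$ completes the proof. ∎

## 6 Running-Time Analysis of Algorithm 1

We count real arithmetic operations and assume exact sampling of uniform and Gaussian variables. We do not assume that convex programs can be solved exactly.

**Lemma 18** (Running Time). *With the finite sampler, Algorithm 1 runs in time $O\big(R(N|Q|+T)\big)$.*

*With the quadratic sampler, for every $\zeta\in(0,1)$, there is an implementation whose output law is within total variation distance $\zeta$ of that of Algorithm 1 on every stream. It runs in time polynomial in $R$, $N$, the bit length of the features, $\log(1/\rho)$, and $\log(1/\zeta)$.*

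*Proof.* There are at most $2R$ rounds. Apart from the sampler, each round and each stream update takes time $O(N+T)$. The finite sampler evaluates $|Q|$ queries, which proves the first statement.

The quadratic sampler solves determinant maximization problems with $N$ linear constraints. A feasible point with objective within $\tau$ of the optimum can be found in time polynomial in the input length and $\log(1/\tau)$ (Vandenberghe, Boyd, and Wu, 1998). We use such points in place of $Z_0$ and $Z_\sigma$.

This changes each $\log W(\sigma)$ by at most $\tau$, so it moves the law of the label by at most $2\tau$ in total variation. For the mark, let $\hat Z$ be the computed point. The first-order condition at $Z_\sigma$ gives
$$\tau\ge f_\sigma(Z_\sigma)-f_\sigma(\hat Z)\ge\operatorname{tr}(Z_\sigma^{-1}\hat Z)-d-\log\det(Z_\sigma^{-1}\hat Z).$$
The right side is $2\,\mathrm{KL}\big(\mathcal N(0,\hat Z)\,\|\,\mathcal N(0,Z_\sigma)\big)$. By Pinsker's inequality, the law of the mark moves by at most $\sqrt\tau/2$.

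For $\tau\le1$, each round is therefore within $3\sqrt\tau$ of the exact one. Take $\tau=(\zeta/6R)^2$ and couple the two algorithms round by round. ∎

*Proof of Theorem 4.* Run Algorithm 1 with parameters $(\varepsilon,\delta/5,\gamma/2,\beta/5)$ and the sampler of Claim 9 or Claim 11. In the quadratic case, use Lemma 18 with $\zeta=\min\{\beta,\delta\}/5$. The approximation adds at most $(1+e^\varepsilon)\zeta\le4\delta/5$ to the second privacy parameter and at most $\beta/5$ to the failure probability.

Lemmas 16, 17, and 18 now give the three parts of the theorem, with $\alpha=2J\alpha_0$. To simplify this bound, note that $J$, $\ell$, $\theta$, and $\log(2R/\beta)$ are all $O(\Gamma)$, and that $B=O\big((\Gamma+\log N)/\gamma^2\big)$. Hence
$$\frac1\rho=O\!\left(\frac{\Gamma\sqrt{\Gamma+\log N}}{\varepsilon\gamma}\right),$$
and the stated value of $\alpha$ follows. ∎

## References

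- A. Aamand, J. Y. Chen, M. Dalirrooyfard, S. Mitrović, Y. Nevmyvaka, S. Silwal, and Y. Xu. Breaking the $n^{1.5}$ additive error barrier for private and efficient graph sparsification via private expander decomposition. ICML, 2025.
- A. Aamand, J. Y. Chen, and S. Silwal. Skirting additive error barriers for private turnstile streams. ICLR, 2026.
- G. Brown, S. Hopkins, and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT, 2023.
- G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. C. Perdomo, and A. Smith. Insufficient statistics perturbation: Stable estimators for private least squares. COLT, 2024.
- M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
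- E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.
- R. Cummings, S. Krehbiel, K. A. Lai, and U. Tantipongpipat. Differential privacy for growing databases. NeurIPS, 2018.
- M. Dalirrooyfard, S. Mitrović, and Y. Nevmyvaka. Nearly tight bounds for differentially private multiway cut. NeurIPS, 2023.
- I. Dinur and K. Nissim. Revealing information while preserving privacy. PODS, 2003.
- C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- M. Eliáš, M. Kapralov, J. Kulkarni, and Y. T. Lee. Differentially private release of synthetic graphs. SODA, 2020.
- M. Eliáš, G. Kamath, J. Kulkarni, G. Z. Li, J. Liu, S. Mahabadi, P. Peng, J. Tarnawski, H. Xu, and Z. Zou. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.
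- C. Fan, J. Liu, P. Peng, H. Xu, and Z. Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846, 2026.
- V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
- H. Fichtenberger, M. Henzinger, and L. Ost. Differentially private algorithms for graphs under continual observation. ESA, 2021.
- B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. PREM: Privately answering statistical queries with relative error. COLT, 2025.
- A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. SODA, 2010.
- M. Hardt, K. Ligett, and F. McSherry. A simple and practical algorithm for differentially private data release. NeurIPS, 2012.
- M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- M. Herbster and M. Warmuth. Tracking the best linear predictor. JMLR, 2001.
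- J. Holm, K. de Lichtenberg, and M. Thorup. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. JACM, 2001.
- P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith. The price of differential privacy under continual observation. ICML, 2023.
- H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. COLT, 2021.
- C. Liu and B. Meng. Tight bounds for differentially private cut release. arXiv:2611.19538, 2026.
- Y. Qiu and K. Yi. Differential privacy on fully dynamic streams. NeurIPS, 2025.
- S. Raskhodnikova and T. A. Steiner. Fully dynamic algorithms for graph databases with edge differential privacy. PODS, 2025.
- L. Vandenberghe, S. Boyd, and S.-P. Wu. Determinant maximization with linear matrix inequality constraints. SIAM J. Matrix Anal. Appl., 1998.

## Appendix A. Additional Related Work

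**Changing datasets.** Cummings et al. (2018) extend private multiplicative weights to datasets that only grow. Kaplan, Mansour, and Stemmer (2021) track heavy hitters in evolving data with per-user budgets, and their error depends on how often one user holds a heavy element. We need no such parameter, because a record that exhausts its budget is promoted and still counted. Jain et al. (2023) prove polynomial lower bounds for continual release. Their hard instances have exponentially large universes, so they are consistent with our factor $\sqrt{\log N}$.

**Dynamic graphs.** Fichtenberger, Henzinger, and Ost (2021) obtain relative error with small additive error for monotone graph statistics when updates are all insertions or all deletions. Raskhodnikova and Steiner (2025) prove polynomial additive lower bounds for several statistics of fully dynamic graphs. Work on simple graphs often lets neighboring streams differ in an insertion and a deletion of the same edge. Corollary 5 covers this by group privacy for two updates: the intermediate stream that keeps only the insertion is a valid multigraph stream. Paying for work by raising the levels of edges is a classical device in nonprivate dynamic algorithms (Holm, de Lichtenberg, and Thorup, 2001).

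## Appendix B. Deferred Proofs

*Proof of Corollary 6.* For the first part, let $Q$ consist of the losses of the hypotheses in $\mathcal F$. Apply Theorem 4 with relative error $\gamma'=\gamma/4$, and let $f_t$ minimize the loss on $y_t$. For every $f\in\mathcal F$,
$$(1-\gamma')\,\mathrm{loss}_t(f_t)-\alpha\le(1+\gamma')\,\mathrm{loss}_t(f)+\alpha .$$
Hence $\mathrm{loss}_t(f_t)\le(1+\gamma)\,\mathrm{loss}_t(f)+4\alpha$.

For the second part, use the features $\phi_{(z,b)}=(z,b)$ and work in their span, which has dimension at most $d+1$. Given $w$, let $v$ be the projection of $(w,-1)$ onto that span, and let $s=\max_a(\phi_a^\top v)^2$. If $s=0$, the loss of $w$ is zero on both datasets. Otherwise $Z=vv^\top/s$ lies in $\mathcal K$, and the loss of $w$ is $s\,q_Z$. Theorem 4 gives the result. ∎

*Proof of Corollary 7.* Let $I=\lceil\log_2T\rceil$. For each $i\in[I]$, run the algorithm of Theorem 4 with relative error $\gamma_i=2^{-i}$ and with $\varepsilon$, $\delta$, and $\beta$ divided by $I$. The collection is private by composition. With probability at least $1-\beta$, the outputs $y_t^{(i)}$ satisfy
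$$|q(y_t^{(i)})-q(x_t)|\le\gamma_i\,q(x_t)+\alpha_1/\gamma_i\qquad\text{for all }i,t,q,$$
for a known $\alpha_1=\tilde O(H/\varepsilon)$ with $\alpha_1\ge1$.

At time $t$, output any $y_t\ge0$ for which all these inequalities hold with $y_t$ in place of $x_t$, or $0$ if there is none. On the event above, $x_t$ itself is such a vector. For $\Delta=|q(y_t)-q(x_t)|$, the triangle inequality gives
$$\Delta\le\gamma_i\big(2q(x_t)+\Delta\big)+2\alpha_1/\gamma_i .$$
So $\Delta\le4\gamma_i\,q(x_t)+4\alpha_1/\gamma_i$ for every $i$.

If $q(x_t)\le4\alpha_1$, take $i=1$. Otherwise take $\gamma_i$ within a factor of two of $\sqrt{\alpha_1/q(x_t)}$, which is possible because $q(x_t)\le T$. ∎
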